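# Stable Power Transfer Without an Equilibrium in Droop-Controlled Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract—** Contraction theory certifies droop-controlled microgrids without computing an equilibrium. This paper asks whether an equilibrium has to exist at all, and how much more power can be carried without one. The model has first-order angle and voltage dynamics, power is counted net of losses, and the references of all converters may be modulated. Every interior point of the convex hull of the static injection region is the mean of a periodic solution that respects the voltage and angle limits at all times. This solution is exponentially stable if the model is semi-contracting, which for lossless networks follows from a per-bus gain bound. In the worst case over $N$-bus networks, equilibria within the limits deliver a fraction of order $1/N$ of the max-flow bound. Periodic operation delivers a fraction of order $1/\ln N$, with a sharp leading constant, and a fraction independent of $N$ on planar networks. Lossless networks are also constructed in which stable periodic operation exceeds, by an unbounded factor along one dispatch direction, every power-flow solution with bounded voltages and arbitrary angles. Closed-form ring examples illustrate the results.

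## I. Introduction

The power that an islanded microgrid can move between its buses is limited by the need to keep its grid-forming converters synchronized. This limit is normally computed for a steady state, although renewable-driven microgrids seldom rest in one. Peng, He, Ru, and Geng [1] recently used semi-contraction theory [2] to certify such microgrids around an arbitrary reference trajectory. Each of their specializations nevertheless has an equilibrium in the background. It is proved to exist for constant references [1, Cor. 2] and assumed to exist for varying ones [1, Cors. 3 and 4]. A basic question remains: can a microgrid stably carry a mean dispatch for which no equilibrium exists, and how much larger can that dispatch be?

Transfer limits are usually studied through tests for the existence of an equilibrium. These include the synchronization conditions of [3], [4] and the recent cycle-space certificates of [5], [6]. The network-flow relaxation gives an outer bound [7]. It ignores the requirement that angle differences sum to zero around each cycle, a requirement that phase shifters can remove [8]. Without such hardware, even an exact equilibrium test can guarantee only a fraction of order $1/N$ of the flow bound within given angle limits (Lemma 1).

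Operation away from equilibrium has received less attention. Desai, Valverde, and Hug [9] define a loadability limit for a prescribed periodic load and find that it depends on the forcing frequency. Sofos and Milano [10] treat power systems as non-equilibrium systems. The power-flow controller of [11] exchanges active power at a second frequency through dedicated series converters. Time-sharing between states is a classical way to reach a convex hull [12], and Zhang and Tse [13] study the convex hull of the injection region for trees and lossless cycles. We know of no published estimate of how much this hull contains on general networks.

This paper gives such estimates and shows that the additional dispatches can be carried stably. The mechanism is that correlated oscillations of two neighboring phasors produce a mean line flow with no mean angle difference. Two of the tools come from the maximum acyclic subgraph problem. The square-root dependence on density is analogous to the bound of Berger and Shor [14]. The Fourier argument, and the logarithmic order in its combinatorial form, go back to Charikar, Makarychev, and Makarychev [15]. The sharp constant needs an additional inequality (Lemma 4).

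The paper makes three contributions.

1. Stable operation is separated from the existence of equilibria. On suitable lossless networks, it exceeds every power-flow solution with bounded voltages by a factor of order at least $N^{1/3}$ in one dispatch direction. Against equilibria within the operating limits, the largest gain on lossless networks is of order $N$.
2. On every planar network, lossy or not, periodic operation within the limits delivers a fixed fraction of the max-flow bound, net of losses. It is stable under any of the conditions of Theorem 1.
3. The worst-case fraction over all networks is determined asymptotically, including its constant. Its order is determined for every network density.

The fluctuations are designed, and no benefit is claimed for arbitrary disturbances. Section II sets up the problem. Section III derives the transfer limits, and Section IV compares them with equilibrium operation. Section V gives examples, and Section VI concludes.

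*Notation:* $j$ is the imaginary unit, $z^*$ is the conjugate of $z$, and $\mathbb E$ denotes expectation. The all-one vector is $\mathbf 1$. Interiors of dispatch sets are taken in $\mathbf 1^\perp$. The Fourier coefficients of a $2\pi$-periodic function $F$ are $F_\ell=\frac1{2\pi}\int_0^{2\pi}F(t)e^{-j\ell t}dt$.

## II. Preliminaries and Formulations

### A. System Modeling

We use the model of [1]. The network is a connected graph with $N\ge3$ converter buses, line set $\mathcal E$, and symmetric admittance matrix $Y=G+jB$. Each line has $b_{ik}:=B_{ik}>0$ and $g_{ik}:=-G_{ik}\ge0$. We call the network *lossless* if $G=0$ and there are no shunts.

With phasors $U_i=V_ie^{j\theta_i}$, the injections are $P_i+jQ_i=U_i(YU)_i^*$. In the frame rotating at nominal frequency, the state $x=(\theta,V)$ obeys

$$
\begin{aligned}
\dot\theta_i&=-m_i\big(P_i-P_i^{\rm ref}(t)\big),\\
\tau_i\dot V_i&=V_{{\rm nom},i}-V_i-n_i\big(Q_i-Q_i^{\rm ref}(t)\big),
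\end{aligned}\tag{1}
$$

where $m_i,n_i,\tau_i>0$. For constant references, an *equilibrium* is a state with positive voltages at which $\dot V=0$ and all $\dot\theta_i$ are equal.

The *flow* on a line is the average of the active power sent and the active power received. The *dispatch* $p(x)\in\mathbf 1^\perp$ is the net outflow at each bus:

$$
f_{ik}(x)=b_{ik}\operatorname{Im}(U_iU_k^*)+\tfrac12g_{ik}(V_i^2-V_k^2),\qquad p_i(x)=\sum_kf_{ik}(x).\tag{2}
$$

Thus $p_i$ is $P_i$ less the shunt loss at bus $i$ and half the loss of each incident line. In a lossless network, $p=P$.

### B. Admissible Domain and Dispatch Sets

Fix $0<\underline V\le\overline V$ and $0<\gamma<\pi/2$, and write $\theta_{ik}=\theta_i-\theta_k$. The admissible domain is the convex set

$$
\mathcal D=\{x\in\mathbb R^{2N}:\ \underline V\le V_i\le\overline V\text{ for all }i,\ \ |\theta_{ik}|\le\gamma\text{ on }\mathcal E\},
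$$

with relative interior $\mathcal D^\circ$. Every point of $\mathcal D$ is an equilibrium for some constant references. We compare the compact sets

$$
\mathcal P_{\rm eq}=p(\mathcal D),\qquad\mathcal P_{\rm dyn}=\operatorname{conv}\mathcal P_{\rm eq}
$$

with the max-flow polytope

$$
\mathcal C=\Big\{p:\ p_i=\sum_kf_{ik}\text{ for some }f_{ik}=-f_{ki}\text{ with }|f_{ik}|\le b_{ik}\Big\}.
$$

The origin is interior to $\mathcal C$. For lossless networks, (2) gives the max-flow bound

$$
\mathcal P_{\rm dyn}\subseteq\overline V^2\sin\gamma\cdot\mathcal C.\tag{3}
$$

**Definition 1 (Transfer Factors).** A network is *$d$-sparse* if each line can be assigned to one of its ends so that no bus receives more than $d$ lines. Let $\kappa(N)$ be the largest $\kappa$ such that $\kappa\,\mathcal C\subseteq\mathcal P_{\rm dyn}$ for every $N$-bus network. Define $\kappa(N,d)$ in the same way over $d$-sparse networks.

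By Hall's theorem, a network is $d$-sparse if every set of $s$ buses spans at most $ds$ lines. Hence rings are 1-sparse and planar networks are 3-sparse.

Comparing support functions shows that $\kappa\,\mathcal C\subseteq\mathcal P_{\rm dyn}$ holds exactly when

$$
\max_{x\in\mathcal D}\sum_{\{i,k\}\in\mathcal E}(\lambda_i-\lambda_k)f_{ik}(x)\ \ge\ \kappa\sum_{\{i,k\}\in\mathcal E}b_{ik}|\lambda_i-\lambda_k|\qquad\forall\lambda\in\mathbb R^N.\tag{4}
$$

**Lemma 1 (Equilibrium Benchmark).** *Every network satisfies $\overline V^2\sin\frac{\gamma}{N-1}\cdot\mathcal C\subseteq\mathcal P_{\rm eq}$. The constant cannot be increased, even for lossless rings.*

This elementary fact serves only as a benchmark. Appendix A proves it for completeness.

### C. Stability Notions

Model (1) is invariant under a common rotation of the angles, and its Jacobian $J(x)$ does not depend on the references.

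**Definition 2 (Semi-Contraction and Stability).** The model is *semi-contracting on $\mathcal D$* if there are $c>0$ and a seminorm, vanishing only on the rotation direction, such that

$$
\|\delta x(t)\|\le e^{-ct}\|\delta x(0)\|
$$

for all solutions of $\dot{\delta x}=J(x(t))\delta x$ along all continuous curves in $\mathcal D$. A periodic solution is *exponentially stable* if its Floquet multipliers lie in the open unit disc, apart from a simple multiplier 1 due to rotation.

Solutions that start near an exponentially stable one converge to it exponentially, up to a common phase shift. A computable sufficient condition for semi-contraction is given in [1, Thm. 1].

## III. Transfer Analysis Under Periodic Operation

This section first identifies $\mathcal P_{\rm dyn}$, up to its boundary, with the set of mean dispatches of periodic operation. It then measures that set against $\mathcal C$.

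### A. Stable Realization of a Mean Dispatch

**Theorem 1 (Stable Realization).** *Every time average of $p(x(t))$ along a solution in $\mathcal D$ lies in $\mathcal P_{\rm dyn}$. Conversely, let $\hat p$ be interior to $\mathcal P_{\rm dyn}$. Then there is a smooth periodic curve $x_c(t)\in\mathcal D^\circ$ with mean dispatch $\hat p$ that, for any gains, solves (1) with suitable smooth periodic references. It is exponentially stable under any one of the following conditions.*

*(a) The model is semi-contracting on $\mathcal D$.*

*(b) The network is lossless and every bus satisfies*

$$
\chi\,n_i\sum_kb_{ik}<1,\qquad\chi:=\tfrac32(\overline V-\underline V)+\frac{2\overline V^3\sin^2\gamma}{\underline V^2\cos\gamma}.\tag{5}
$$

*(c) Every line has $g_{ik}\tan\gamma<b_{ik}$, and all $n_i$ lie below a positive threshold depending on the network, the curve, and the $m_i,\tau_i$.*

*Proof.* The first claim holds because $\mathcal P_{\rm dyn}$ is compact and convex.

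For the converse, $\hat p$ is interior to the convex hull of finitely many points $p(x^r)$ with $x^r\in\mathcal D$. This remains true when the $x^r$ are moved slightly into $\mathcal D^\circ$. Join them by a smooth closed curve in $\mathcal D^\circ$ of duration 1 whose derivatives all vanish at each $x^r$. Let $I$ be the integral of $p$ along it.

Insert a pause of length $T\nu_r$ at $x^r$, where $\nu$ is a probability vector. The mean dispatch equals $\hat p$ exactly when

$$
\sum_r\nu_rp(x^r)=\hat p+(\hat p-I)/T,
$$

which is solvable for large $T$. The resulting curve solves (1) with

$$
P_i^{\rm ref}=P_i(x_c)+\frac{\dot\theta_{c,i}}{m_i},\qquad Q_i^{\rm ref}=Q_i(x_c)+\frac{\tau_i\dot V_{c,i}+V_{c,i}-V_{{\rm nom},i}}{n_i}.\tag{6}
$$

Under (a), the monodromy matrix is a strict contraction modulo rotation. Appendix B shows that (b) implies (a).

For (c), first put $n_i=0$ in $J(x_c(t))$. The matrix becomes block triangular, with voltage block $-\operatorname{diag}(1/\tau_i)$. The angle block has zero row sums, and its entries on lines are

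$$
m_iV_iV_k(b_{ik}\cos\theta_{ik}+g_{ik}\sin\theta_{ik})>0.
$$

Its monodromy matrix is therefore stochastic with positive entries. By the Perron–Frobenius theorem, 1 is a simple multiplier and all others lie in the open unit disc. This persists for small $n_i$ by continuity, because rotation invariance keeps one multiplier at 1. ∎

The curve may be traversed arbitrarily slowly without changing its mean. Its frequency deviations can therefore be made as small as desired.

### B. Mean Flows Produced by Phasor Modulation

The constructions below keep all phasors in the sector $\underline V\le|z|\le\overline V$, $|\arg z|\le\gamma/2$. Its convex hull is

$$
K=\{z\in\mathbb C:\ |z|\le\overline V,\ |\arg z|\le\gamma/2,\ \operatorname{Re}z\ge\underline V\cos(\gamma/2)\}.
$$

**Lemma 2 (Phasor Rounding).** *Let $Z_1,\dots,Z_N$ be identically distributed, possibly dependent, random points of $K$. Then there is a random state $x\in\mathcal D$ with $\mathbb Ef_{ik}(x)=b_{ik}\,\mathbb E\operatorname{Im}(Z_iZ_k^*)$ on every line.*

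Lemma 2, proved in Appendix A, reduces the design to a choice of correlations, since $\mathbb E\,p(x)\in\mathcal P_{\rm dyn}$. The conductances drop out.

Let $A$ be the largest area of an axis-parallel rectangle inside $K$. Let $A'$ be the smallest area of such a rectangle containing $K$. Note that $A>0$ even if $\underline V=\overline V$. For measurable $2\pi$-periodic $F$ with values in $K$, define

$$
\Psi(F)=\sum_{\ell\in\mathbb Z}\operatorname{sgn}(\ell)\,|F_\ell|^2,\qquad\Phi=\sup_F\Psi(F).\tag{7}
$$

Thus $\Phi$ is the largest excess of upper-sideband over lower-sideband power for a phasor confined to $K$.

**Lemma 3 (Area Bounds).** *With Catalan's constant $C_0=0.9159\ldots$,*

$$
\frac{4C_0}{\pi^2}A\le\Phi\le\frac{4C_0}{\pi^2}A'.
$$

The proof, in Appendix A, evaluates the supremum exactly for a rectangle.

### C. Sparse Networks

Put $r=\lfloor d/2\rfloor$ and $\mu_d=4^{-r}\binom{2r}{r}$. Then $\mu_1=1$, $\mu_3=1/2$, and $\mu_d\ge1/\sqrt{2d}$.

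**Theorem 2 (Size-Independent Transfer).** *On a $d$-sparse network, every flow with $|f_{ik}|\le\mu_dAb_{ik}/4$ is the expected flow of a random state in $\mathcal D$. Hence*

$$
\tfrac14\mu_dA\cdot\mathcal C\subseteq\mathcal P_{\rm dyn}.
$$

*In particular, the factor $A/4$ is valid on rings and $A/8$ on planar networks.*

*Proof.* By mixing random states, it suffices to realize $f_{ik}=\sigma_{ik}\mu_dAb_{ik}/4$ for arbitrary signs $\sigma_{ik}=-\sigma_{ki}$. Let the rectangle of area $A$ have center $z_0$ and half-sides $a,h$. Let $\mathcal N_i$ be the set of far ends of the lines assigned to bus $i$, so that $|\mathcal N_i|\le2r+1$.

Draw independent uniform signs $\xi_1,\dots,\xi_N$. Let $\eta_i$ be the majority of the signs $\sigma_{ik}\xi_k$, $k\in\mathcal N_i$, padded to $2r+1$ votes with fresh independent signs. Set

$$
Z_i=z_0+a\xi_i+jh\eta_i.
$$

Since $\eta_i$ does not depend on $\xi_i$, each $Z_i$ is uniform on the four corners of the rectangle. Hence

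$$
\mathbb E\operatorname{Im}(Z_iZ_k^*)=ah\,\big(\mathbb E[\eta_i\xi_k]-\mathbb E[\xi_i\eta_k]\big).
$$

Suppose the line is assigned to $i$. Then $\eta_k$ is independent of $\xi_i$, so the second term vanishes. The vote $\sigma_{ik}\xi_k$ decides $\eta_i$ exactly when the other $2r$ votes tie, which has probability $\mu_d$. Thus $\mathbb E[\eta_i\xi_k]=\sigma_{ik}\mu_d$. Since $ah=A/4$, Lemma 2 completes the proof. ∎

Within this range, the mean line flows can be chosen independently, as if every line had a phase shifter.

### D. General Networks

On dense networks, only the net outflows need to be matched, and the loss is logarithmic. The upper bound rests on the following lemma, proved in Appendix A.

**Lemma 4 (Truncated Hilbert Inequality).** *There is an absolute constant $C_1$ with the following property. For $1\le L\le N$, there are weights $w_{ik}\ge0$, $i>k$, such that $\sum_{i>k}w_{ik}\ge N(\ln L-C_1)$ and*

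$$
\sum_{i>k}w_{ik}\operatorname{Im}(U_iU_k^*)\le\frac\pi2\Phi N+\overline V^2L\qquad\forall\,U\in K^N.
$$

**Theorem 3 (Sharp Logarithmic Transfer Law).** *For fixed $\underline V,\overline V,\gamma$,*

$$
\lim_{N\to\infty}\kappa(N)\ln N=\frac\pi2\Phi.
$$

*The limit is the same if only lossless networks are allowed.*

*Proof.* For the lower bound, fix $F$ as in (7) and $\varepsilon\in(0,1)$. Given a network and $\lambda$, number the buses so that $\lambda_1\le\dots\le\lambda_N$.

Let $\phi$ be uniform on $[0,2\pi]$. Independently, let $\omega$ have density $1/(\Lambda\omega)$ on $[\varepsilon/N,1/\varepsilon]$, where $\Lambda=\ln(N/\varepsilon^2)$. The points $Z_i=F(\phi+i\omega)$ are identically distributed. For $y=i-k\ge1$, Parseval's identity gives

$$
\Lambda\,\mathbb E\operatorname{Im}(Z_iZ_k^*)=\sum_\ell|F_\ell|^2\int_{\varepsilon y/N}^{y/\varepsilon}\frac{\sin\ell u}{u}\,du.
$$

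The lower limit of integration is at most $\varepsilon$, and the upper limit is at least $1/\varepsilon$. Each integral therefore tends to $\frac\pi2\operatorname{sgn}\ell$ as $\varepsilon\to0$, uniformly in $y$ and $N$. The integrals are uniformly bounded, and $\sum|F_\ell|^2<\infty$. So the right side is at least $\frac\pi2\Psi(F)-\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$ independently of $y$ and $N$.

By Lemma 2, criterion (4) holds with $\kappa=(\frac\pi2\Psi(F)-\delta(\varepsilon))/\Lambda$. Let $N\to\infty$, then $\varepsilon\to0$, and optimize over $F$. This gives $\liminf\kappa(N)\ln N\ge\pi\Phi/2$.

For the upper bound, take the weights of Lemma 4. Consider the complete lossless network with $b_{ik}=(w_{ik}+\varepsilon)/(i-k)$ for $i>k$. Every pair of buses is a line, so each state in $\mathcal D$ can be rotated to have all its phasors in $K$. Apply (4) with $\lambda_i=i$ and let $\varepsilon\to0$. Then

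$$
\kappa(N)\,(\ln L-C_1)\le\frac\pi2\Phi+\frac{\overline V^2L}{N}.
$$

Taking $L=N/\ln N$ finishes the proof. ∎

**Corollary 1 (Transfer Law at Every Density).** *There are $c_1,c_2>0$, depending only on $\underline V,\overline V,\gamma$, such that for all $N\ge3$ and $d\ge1$,*

$$
\frac{c_1}{\min\{\sqrt d,\ln N\}}\le\kappa(N,d)\le\frac{c_2}{\min\{\sqrt d,\ln N\}}.
$$

By Corollary 1, proved in Appendix C, the better of the two constructions is optimal in the worst case up to a constant. Table I collects the results.

**Table I. Worst-case multiple of $\mathcal C$ available within $\mathcal D$.**

| $N$-bus networks | Equilibrium operation | Periodic operation |
|---|---|---|
| Rings | $\overline V^2\sin\frac{\gamma}{N-1}$ | at least $A/4$ |
| Planar | same | at least $A/8$ |
| $d$-sparse | same | $\Theta(1/\min\{\sqrt d,\ln N\})$ |
| All | same | $(\pi\Phi/2+o(1))/\ln N$ |

## IV. Separation From Equilibrium Operation

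This section compares the two modes of operation on the same network. Equilibria are first restricted to $\mathcal D$ and then allowed to leave it.

### A. Equilibria Inside the Admissible Domain

For a nonzero $\hat p\in\mathbf 1^\perp$, define the *gain* as

$$
\frac{\max\{s:s\hat p\in\mathcal P_{\rm dyn}\}}{\max\{s:s\hat p\in\mathcal P_{\rm eq}\}}.
$$

**Corollary 2 (Largest Gain).** *On a lossless $N$-bus network, the gain is at most $N-1$. Its supremum over lossless $N$-bus rings is at least $A(N-1)/(4\gamma\overline V^2)$.*

*Proof.* By (3) and Lemma 1, the gain is at most $\sin\gamma/\sin\frac\gamma{N-1}\le N-1$. For the second claim, apply Theorem 2 to the rings in the proof of Lemma 1. ∎

### B. Equilibria With Arbitrary Angles

A ring may regain an equilibrium if one line is allowed a large angle. The next theorem shows that the separation survives when the competing equilibria face no angle limit and no lower voltage limit.

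**Theorem 4 (Transfer Without a Power-Flow Solution).** *For every integer $M\ge2$, there are a lossless 3-sparse network with $O(M^3)$ buses and a dispatch $\hat p\in\mathcal C$ with the following properties.*

*(i) If $V_{\max}>0$ and $s\ge5V_{\max}^2/M$, then $p(x)=s\hat p$ has no solution with all $|U_i|\le V_{\max}$.*

*(ii) If $0\le s<A/8$, then $s\hat p$ is the mean dispatch of a periodic solution in $\mathcal D^\circ$, which is exponentially stable under (5).*

*Proof.* Start with a path on buses $0,\dots,M$ with unit susceptances. Consider every $k\in\{1,\dots,M-1\}$ and every probability vector $(w_0,w_1,w_2)$ whose entries are multiples of $1/M$. For each such choice, add a load bus joined to buses $0,k,k+1$ with susceptances $\varepsilon w_0,\varepsilon w_1,\varepsilon w_2$. A zero weight means no line. Choose $\varepsilon$ so that all the added susceptances sum to $1/M$.

This network is 3-sparse and has $O(M^3)$ buses. Define $\hat p$ by sending flow 1 from $k$ to $k-1$ on each path line, and a flow equal to the susceptance toward the load on each added line. Then $\hat p\in\mathcal C$, and each load absorbs $\varepsilon$. Theorems 1 and 2 give (ii).

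For (i), suppose a solution exists. Sum its equations over the path buses $k,\dots,M$. The prescribed total is at least $s$, and the added lines carry at most $V_{\max}^2/M$ altogether. Hence

$$
\operatorname{Im}(U_kU_{k-1}^*)\ge s-\frac{V_{\max}^2}{M}\ge\frac{4V_{\max}^2}{M},\qquad k=1,\dots,M.
$$

Each $U_k$ thus leads $U_{k-1}$ by an angle in $[4/M,\pi)$, and these angles sum to more than $\pi$.

Let $k+1$ be the first index at which the running sum reaches $\pi$. Then $1\le k\le M-1$. None of the three angular gaps between $U_0,U_k,U_{k+1}$ exceeds $\pi$, so a convex combination of these phasors is zero.

Round two of its weights down to multiples of $1/M$ and give the remainder to the third. This changes the weights by at most $4/M$ in total. The corresponding load bus therefore has

$$
|w_0U_0+w_1U_k+w_2U_{k+1}|\le4V_{\max}/M.
$$

It can absorb at most $4\varepsilon V_{\max}^2/M$, which is less than the required $s\varepsilon$. This is a contradiction. ∎

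For fixed $V_{\max}$, the ratio of the two thresholds in Theorem 4 grows like $N^{1/3}$. The droop law itself bounds the equilibrium voltages, so the last restriction can also be removed.

**Corollary 3 (Operation With No Equilibrium).** *For every choice of $\underline V,\overline V,\gamma$, there are a lossless microgrid (1), semi-contracting on $\mathcal D$, and smooth periodic references with an exponentially stable periodic solution in $\mathcal D^\circ$, such that no equilibrium exists for the time-averaged references or for the references frozen at any instant.*

Corollary 3, proved in Appendix C, answers the existence question of Section I. Its substance is the statement about averaged references. The frozen equilibria are removed by a simple fast ripple.

*Remark 1.* The extra transfer has a cost. Every converter may have to modulate its references, and instantaneous line flows can be much larger than their means. In a lossy network, the buses must also supply the resulting losses on top of the dispatch. Converter current and energy limits are not part of model (1).

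## V. Case Studies

The following values come from closed-form expressions; no simulation is involved.

The domain used in [1] has $V_i\in[0.95,1.05]$ and $\gamma=20^\circ$. It gives $A\ge0.0334$, $A'\le0.0418$, and $0.019\le\pi\Phi/2\le0.025$. The planar guarantee $A/8$ is about 1% of the max-flow bound (3). It overtakes the equilibrium guarantee at roughly one hundred buses. A design tailored to the network does better.

### A. Two-State Operation of a Ring

Keep this domain. Consider a lossless path on buses $0,\dots,2q+1$ with unit susceptances, closed by a direct line of susceptance $1/(2q)$. Power is sent from bus $0$ to bus $2q+1$. By the argument for Lemma 1, the largest equilibrium transfer in $\mathcal D$ is

$$
\overline V^2\Big(\sin\frac{\gamma}{2q+1}+\frac{\sin\gamma}{2q}\Big).
$$

Now share time equally between two states. In the first, buses $0,\dots,q$ are at $\overline V$ and the others are at $\underline V$. The angle falls by $\gamma$ across each of the first $q$ lines and by $\beta_0$ across the middle line. It rises by $\beta=\gamma-15^\circ/q$ across each of the last $q$ lines. In the second state, the two halves exchange roles. Choose $\beta_0$ so that

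$$
\overline V\,\underline V\sin\beta_0=f:=\tfrac12\big(\overline V^2\sin\gamma-\underline V^2\sin\beta\big).
$$

Every path line then has mean flow $f$, and the direct line has angle $15^\circ+\beta_0$. The mean transfer is $f+\overline V\,\underline V\sin(15^\circ+\beta_0)/(2q)$.

**Table II. Transfer across the ring (p.u., rounded).**

| $N$ | $\beta_0$ | Equilibrium limit in $\mathcal D$ | Two-state mean | Ratio |
|---|---|---|---|---|
| 12 | $3.25^\circ$ | 0.0727 | 0.0878 | 1.21 |
| 32 | $2.39^\circ$ | 0.0250 | 0.0516 | 2.06 |
| 102 | $2.09^\circ$ | 0.00758 | 0.0394 | 5.19 |

Here $\chi<0.47$, so (5) holds whenever $n_i\le1$. By Theorem 1, every positive transfer below the two-state mean is then carried by an exponentially stable periodic solution.

### B. A Five-Bus Dispatch With No Solution at Fixed Voltages

Small examples exist when the angle limit is wide. Take a lossless five-bus ring with unit susceptances, $\underline V=\overline V=1$, and $\gamma=88^\circ$. Let $\varphi_1,\dots,\varphi_5$ be the line angles around the ring.

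Fix $\varphi_1=\gamma$ and $\varphi_5=-\gamma$. Let $(\varphi_2,\varphi_3,\varphi_4)$ share time equally among the cyclic shifts of $(\gamma/2,\gamma/2,-\gamma)$. The mean flows are $(\sin\gamma,f,f,f,-\sin\gamma)$ with $f\approx0.130$.

A unit-voltage solution with the same dispatch could differ from these flows only by a loop flow of size at most $1-\sin\gamma$. Its angles $\varphi_1$ and $\varphi_5$ would be within $3^\circ$ of $90^\circ$ and $-90^\circ$. Hence $\varphi_2+\varphi_3+\varphi_4$ would be within $6^\circ$ of a multiple of $360^\circ$.

However, each of these three angles equals $\beta$ or $180^\circ-\beta$ for a common $\beta\in(7^\circ,8^\circ)$. Their sum is $\pm\beta$ or $\pm3\beta$ modulo $180^\circ$, so no solution exists. By compactness, none exists for a slightly smaller multiple of the dispatch either, and Theorem 1 realizes that multiple stably under (5).

## VI. Conclusion

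A droop-controlled microgrid can operate stably within its voltage and angle limits even when it has no equilibrium. Designed periodic references raise the worst-case fraction of the max-flow bound, net of losses, from order $1/N$ to order $1/\ln N$ in general and to a constant on planar networks. Trajectory-based certificates such as that of [1] therefore apply to a strictly larger set of dispatches than any equilibrium-based test.

Two problems remain open. The largest gain over solutions with bounded voltages and arbitrary angles lies between orders $N^{1/3}$ and $N$. It is also unknown how much gain survives when only a few converters can be modulated or when their storage is limited.

## Appendix A. Proofs of the Lemmas

### A. Proof of Lemma 1

Set all $V_i=\overline V$, which removes the conductance terms from (2). Let $\sigma$ equal $\sin$ on $[-\gamma,\gamma]$ and continue it linearly with slope $\cos\gamma$. For $\hat p\in\overline V^2\sin\frac\gamma{N-1}\cdot\mathcal C$, the function

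$$
\overline V^2\sum_{\mathcal E}b_{ik}\int_0^{\theta_{ik}}\sigma(u)\,du-\hat p^\top\theta
$$

is rotation invariant and coercive on $\mathbf 1^\perp$. At a minimizer, $\overline V^2\sum_kb_{ik}\sigma(\theta_{ik})=\hat p_i$.

Let $\Delta$ be a gap between consecutive sorted angles. Let $S$ be the set of buses above the gap, and let $b_S>0$ be the total susceptance leaving $S$. Summing over $S$ gives

$$
\overline V^2\sigma(\Delta)\,b_S\le\sum_{i\in S}\hat p_i\le\overline V^2\sin\tfrac{\gamma}{N-1}\,b_S.
$$

Thus $\Delta\le\gamma/(N-1)$. All angles lie within $\gamma$ of each other, so $\sigma=\sin$ on every line and $\hat p\in\mathcal P_{\rm eq}$.

For sharpness, close a lossless unit-susceptance path $1,\dots,N$ by a line of susceptance $\varepsilon$. A unit transfer from bus 1 to bus $N$ lies in $\mathcal C$. In a state of $\mathcal D$ carrying a multiple of it, all path lines have the same flow. Their angles sum to at most $\gamma$, so one of them is at most $\gamma/(N-1)$. The transfer is thus at most $\overline V^2(\sin\frac\gamma{N-1}+\varepsilon\sin\gamma)$. Let $\varepsilon\to0$. ∎

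### B. Proof of Lemma 2

If $|Z_i|\ge\underline V$, put $U_i=Z_i$. Otherwise $Z_i$ lies on a vertical chord between two points of modulus $\underline V$ with arguments in $[-\gamma/2,\gamma/2]$. Let $U_i$ be one of these two points, chosen with conditional mean $Z_i$, independently over the buses given $Z$.

The resulting state lies in $\mathcal D$, and $\mathbb E[U_iU_k^*]=\mathbb E[Z_iZ_k^*]$ for $i\ne k$. The $U_i$ are identically distributed, so $\mathbb E[V_i^2-V_k^2]=0$. Substitution in (2) gives the claim. ∎

### C. Proof of Lemma 3

It suffices to compute the supremum in (7) for a rectangle with half-sides $a,h$. Write $F=z_0+a\xi+jh\eta$ with real $|\xi|,|\eta|\le1$. Let $\tilde\xi$ be the conjugate function, with coefficients $-j\operatorname{sgn}(\ell)\xi_\ell$, and let $\langle\cdot\rangle$ denote the mean over a period. Parseval's identity gives $\Psi(F)=2ah\langle\eta\tilde\xi\rangle$, whose maximum over $\eta$ is $2ah\langle|\tilde\xi|\rangle$.

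Since $\xi=\frac12\int_{-1}^1\operatorname{sgn}(\xi-u)\,du$, convexity allows us to take $\xi=\pm1$. By a theorem of Stein and Weiss [16], the distribution of the modulus of the conjugate of an indicator function depends only on the measure of its set. We may therefore take $\xi=1$ exactly on an arc $(-\beta,\beta)$. Then

$$
\tilde\xi(t)=\frac2\pi\ln\left|\frac{\sin((t+\beta)/2)}{\sin((t-\beta)/2)}\right|=\frac4\pi\sum_{\ell\ge1}\frac{\sin\ell\beta\,\sin\ell t}{\ell}.
$$

This function is odd and nonnegative on $(0,\pi)$, so

$$
\langle|\tilde\xi|\rangle=\frac8{\pi^2}\sum_{\ell\ge1\text{ odd}}\frac{\sin\ell\beta}{\ell^2}.
$$

The sum has derivative $\frac12\ln\cot(\beta/2)$ and attains its maximum $C_0$ at $\beta=\pi/2$. The supremum is thus $4C_0/\pi^2$ times the area $4ah$. ∎

### D. Proof of Lemma 4

The idea is to apply the definition of $\Phi$ to windows of the sequence $U$, and then to average over windows so that the resulting kernel is nonnegative.

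Every step function $H$ on the circle satisfies

$$
\Psi(H)=\frac1{4\pi^2}\iint_{[0,2\pi]^2}\cot\frac{s-t}2\,\operatorname{Im}\big(H(s)H(t)^*\big)\,ds\,dt.\tag{8}
$$

This follows from Parseval's identity and $\frac1{2\pi}\int_0^{2\pi}\cot(y/2)\sin\ell y\,dy=\operatorname{sgn}\ell$. Termwise integration is valid because $H_\ell=O(1/|\ell|)$ and the absolute integrals grow only logarithmically in $|\ell|$.

Let $F(t)=U_i$ on $(i-1,i]$, extended with period $N$. Define

$$
\rho(y)=\frac1N\int_0^N\operatorname{Im}\big(F(t+y)F(t)^*\big)\,dt,\qquad\zeta(u)=\pi u(1-u)\cot\pi u.
$$

The function $\zeta$ is smooth on $[0,1]$. It satisfies $\zeta(0)=1$, $\zeta(1-u)=-\zeta(u)$, and $0\le\zeta\le1$ on $[0,\frac12]$. The mean absolute value of the integrand defining $\rho(y)$ is at most $\overline V^2\min\{y,1\}$. Hence all integrals below converge absolutely.

Wrap the restriction of $F$ to $[t_0,t_0+T]$ around the circle. The result takes values in $K$, so its $\Psi$ is at most $\Phi$. Applying (8) and averaging over $t_0\in[0,N]$ gives

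$$
\frac2{T^2}\int_0^T(T-y)\cot\frac{\pi y}T\,\rho(y)\,dy\le\Phi,
$$

or equivalently

$$
\int_0^T\zeta(y/T)\,\rho(y)\frac{dy}y\le\frac\pi2\Phi.
$$

Next average over $T\ge L$ with density $L/T^2$. Substituting $u=y/T$ shows that $\zeta(y/T)$ is replaced by $\psi(y/L)$, where

$$
\psi(v)=\frac1v\int_0^{\min\{v,1\}}\zeta(u)\,du.
$$

The properties of $\zeta$ give $0\le\psi\le1$, $\psi(v)=0$ for $v\ge1$, and $\psi(v)\ge1-Cv$ for an absolute constant $C$. We obtain

$$
\int_0^L\psi(y/L)\,\rho(y)\frac{dy}y\le\frac\pi2\Phi.\tag{9}
$$

Define

$$
w_{ik}=\int_{i-1}^i\int_{k-1}^k\frac{\psi((s-t)/L)}{s-t}\,dt\,ds.
$$

The part of $\rho(y)$ with $t>N-y$ has magnitude at most $\overline V^2y/N$, so it changes the left side of (9) by at most $\overline V^2L/N$. The rest contributes exactly $\frac1N\sum_{i>k}w_{ik}\operatorname{Im}(U_iU_k^*)$. This proves the inequality. Finally,

$$
\sum_{i>k}w_{ik}\ge\int_1^L(N-y)\,\psi(y/L)\frac{dy}y\ge N(\ln L-C-1).\qquad∎
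$$

## Appendix B. Semi-Contraction Under Condition (5)

This is a routine energy estimate for lossless networks, in the spirit of [17]. For a variation $(a,v)=(\delta\theta,\delta V)$, the sum $\sum_ia_i/m_i$ is conserved. Subtract a rotation to make it zero, and put

$$
W=\frac12\sum_i\Big(\frac{a_i^2}{m_i}+\frac{\tau_iv_i^2}{n_i\overline V}\Big).
$$

On a line, write $\alpha=a_i-a_k$. Differentiation gives

$$
-\dot W=\sum_i\frac{v_i^2}{n_i\overline V}+\sum_{\mathcal E}b_{ik}E_{ik},
$$

where

$$
\begin{aligned}
E_{ik}={}&V_iV_k\alpha^2\cos\theta_{ik}+\alpha\sin\theta_{ik}\Big[V_kv_i+V_iv_k+\frac{V_iV_k}{\overline V}(v_i+v_k)\Big]\\
&+\frac1{\overline V}\Big[(2V_i-V_k\cos\theta_{ik})v_i^2+(2V_k-V_i\cos\theta_{ik})v_k^2-(V_i+V_k)v_iv_k\cos\theta_{ik}\Big].
\end{aligned}
$$

The first bracket has magnitude at most $2\overline V(|v_i|+|v_k|)$. The second is at least $-\frac32(\overline V-\underline V)(v_i^2+v_k^2)$. Completing the square in $\alpha$ gives, for any $\delta\in(0,1)$,

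$$
E_{ik}\ge\delta\,\underline V^2\alpha^2\cos\gamma-\frac{\chi}{(1-\delta)\overline V}(v_i^2+v_k^2).
$$

By (5) and connectivity, a small $\delta$ yields $\dot W\le-2cW$ for some $c>0$, uniformly on $\mathcal D$. Thus $\sqrt W$, evaluated after the rotation is subtracted, is the required seminorm. If $m_i=m$ and $\tau_i=n_i\overline V/m$, it is a multiple of the seminorm used in [1]. ∎

## Appendix C. Proofs of the Corollaries

### A. Proof of Corollary 1

Theorem 2 gives a lower bound of order $1/\sqrt d$. Theorem 3, together with Lemma 1 for small $N$, gives one of order $1/\ln N$. For $d=1$, the upper bound follows from (3).

For $d\ge2$, put $q=d-1$ and $H=\sum_{y=1}^{N-1}1/y\ge\max\{3/2,\ln N\}$. At each bus, draw $q$ independent distances $y\in\{1,\dots,N-1\}$ with probabilities $1/(Hy)$. For $1\le k<i$, let $w_{ik}$ count the draws at bus $i$ that equal $i-k$.

The total $S=\sum w_{ik}$ is at most $qN$ and has mean $q(N-(N-1)/H)\ge qN/3$. Hence $S\ge qN/7$ with probability at least $2/9$.

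For $\xi,\eta\in\{\pm1\}^N$, let $X=\sum_{i>k}w_{ik}(\eta_i\xi_k-\xi_i\eta_k)$. Hilbert's inequality [18],

$$
\Big|\sum_{i\ne k}\frac{\eta_i\xi_k}{i-k}\Big|\le\pi\|\eta\|_2\|\xi\|_2,
$$

gives $\mathbb EX\le\pi qN/H$. Also, $X$ is a sum of $qN$ independent terms in $[-2,2]$. By Hoeffding's inequality [19], it exceeds its mean by $4N\sqrt q$ with probability at most $e^{-2N}$.

Since $4^Ne^{-2N}<2/9$ for $N\ge3$, some outcome has $S\ge qN/7$ and $X\le\pi qN/H+4N\sqrt q$ for all sign vectors. By bilinearity, for this outcome,

$$
\sum_{i>k}w_{ik}\operatorname{Im}(U_iU_k^*)\le\overline V^2\big(\pi qN/H+4N\sqrt q\big)\quad\text{whenever all }|U_i|\le\overline V.
$$

Take the lossless network with $b_{ik}=w_{ik}/(i-k)$, and add susceptance $\varepsilon$ between consecutive buses. It is connected and $d$-sparse. Applying (4) with $\lambda_i=i$ and letting $\varepsilon\to0$ gives

$$
\kappa(N,d)\le7\overline V^2\Big(\frac\pi{\ln N}+\frac4{\sqrt{d-1}}\Big).\qquad∎
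$$

### B. Proof of Corollary 3

Apply Theorem 4 with $V_{\max}=2\overline V$, choosing $M$ and $s$ so that $20\overline V^2/M\le s<A/8$. Choose gains satisfying (5) and $2n_i\overline V\sum_kb_{ik}\le1$.

Add $\varepsilon\cos\Omega t$ to the angle of bus 1 and $\varepsilon\sin\Omega t$ to that of bus 2, where $\Omega$ is a multiple of the fundamental frequency of the periodic solution. For a small fixed $\varepsilon$ and every such $\Omega$, the new curve $x_c$ stays in $\mathcal D^\circ$. Its mean dispatch $\bar p$ also stays outside the compact set $\{p(x):|U_i|\le2\overline V\text{ for all }i\}$. With the references (6), $x_c$ is a solution, and it is exponentially stable by Appendix B.

At any equilibrium, a bus of highest voltage has $Q_i=\sum_kb_{ik}(V_i^2-V_iV_k\cos\theta_{ik})\ge0$. All equilibrium voltages are therefore at most $\max_i(V_{{\rm nom},i}+n_iQ_i^{\rm ref})$. By (6) and the choice of gains,

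$$
V_{{\rm nom},i}+n_iQ_i^{\rm ref}(t)=V_{c,i}+n_iQ_i(x_c)+\tau_i\dot V_{c,i}\le2\overline V+\tau_i\dot V_{c,i}.\tag{10}
$$

For the averaged references, (10) bounds the equilibrium voltages by $2\overline V$. The averaged active references equal $\bar p$ and sum to zero, which forces the common frequency deviation to vanish. An equilibrium would then solve $p(x)=\bar p$, which is impossible.

For the frozen references, (10) bounds the equilibrium voltages, and hence the powers, independently of $t$ and $\Omega$. Equal frequencies would require $m_iP_i^{\rm ref}(t)-m_0P_0^{\rm ref}(t)$ to be bounded in the same way for $i=1,2$. These two quantities are $-\varepsilon\Omega\sin\Omega t+O(1)$ and $\varepsilon\Omega\cos\Omega t+O(1)$. For large $\Omega$, at least one of them exceeds the bound at every instant. ∎

## References

[1] S. Peng, X. He, X. Ru, and H. Geng, "Equilibrium-free contraction stability analysis for grid-forming converter-based microgrids," arXiv:2605.22171, 2026.

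[2] S. Jafarpour, P. Cisneros-Velarde, and F. Bullo, "Weak and semi-contraction for network systems and diffusively coupled oscillators," *IEEE Trans. Autom. Control*, vol. 67, no. 3, 2022.

[3] F. Dörfler, M. Chertkov, and F. Bullo, "Synchronization in complex oscillator networks and smart grids," *Proc. Natl. Acad. Sci.*, vol. 110, no. 6, 2013.

[4] S. Jafarpour and F. Bullo, "Synchronization of Kuramoto oscillators via cutset projections," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

[5] I. Bačić, C. Hartmann, P. C. Böttcher, D. Gross, A. Benigni, and D. Witthaut, "Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids," arXiv:2610.24595, 2026.

[6] M. Chertkov, "When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability," arXiv:2609.27989, 2026.

[7] C. Coffrin, H. L. Hijazi, and P. Van Hentenryck, "Network flow and copper plate relaxations for AC transmission systems," arXiv:1506.05202, 2015.

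[8] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification—Part II," *IEEE Trans. Power Syst.*, vol. 28, no. 3, 2013.

[9] M. A. Desai, G. Valverde, and G. Hug, "Loadability limits under periodic load forcing," arXiv:2608.21256, 2026.

[10] N. Sofos and F. Milano, "Power systems as non-equilibrium systems," arXiv:2612.02873, 2026.

[11] Z. Yuan, S. W. H. de Haan, J. B. Ferreira, and D. Cvoric, "A FACTS device: Distributed power-flow controller (DPFC)," *IEEE Trans. Power Electron.*, vol. 25, no. 10, 2010.

[12] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[13] B. Zhang and D. Tse, "Geometry of injection regions of power networks," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[14] B. Berger and P. W. Shor, "Approximation algorithms for the maximum acyclic subgraph problem," in *Proc. ACM-SIAM SODA*, 1990.

[15] M. Charikar, K. Makarychev, and Y. Makarychev, "On the advantage over random for maximum acyclic subgraph," in *Proc. IEEE FOCS*, 2007.

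[16] E. M. Stein and G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications," *J. Math. Mech.*, vol. 8, 1959.

[17] J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, "Conditions for stability of droop-controlled inverter-based microgrids," *Automatica*, vol. 50, no. 10, 2014.

[18] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
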